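\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\lstar}{\lambda^{\star}}

\begin{document}
\title{A Short Proof of Bounded Stability in Undirected Networks with Parameter Mismatch}
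\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Manaffam, Seyedi, Vosoughi and Javidi. In a connected undirected network with one-sided Lipschitz node dynamics, bounded mismatches and sufficiently strong coupling, every solution that stays in the domain of these assumptions has an ultimately bounded error from its average trajectory. The proof is one energy identity whose three terms are estimated directly, and it needs no modal coordinates, tuning parameters or Lyapunov theorems. Then, for constant mismatches from a full-dimensional set, convergence of their adaptive controller is rederived under their pinning condition. Finally, an exactly solvable network shows that the limiting radius obtained here cannot be reduced in general.
\end{abstract}

\textbf{\textit{Index terms}:} Bounded synchronization, complex networks, parameter mismatch, algebraic connectivity, adaptive control.

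\section{Introduction}
Coupled oscillators, generators and cells are never exact copies of one another, so a useful theory of synchronization has to tolerate differences between the nodes. For identical nodes, the master stability function of Pecora and Carroll \cite{Pecora98} decides local stability, and the Lyapunov method of Wu and Chua \cite{Wu95} gives global conditions. For mismatched nodes, one asks instead how far the states can stay from their average. In \cite{Sun09,Sorrentino11}, this distance is estimated by linearizing about the average trajectory.

A global estimate is the main theorem of Manaffam, Seyedi, Vosoughi and Javidi \cite[Theorem 1]{Manaffam15}. Their proof symmetrizes a triple sum, introduces the Laplacian of the complete graph, diagonalizes it jointly with that of the network, and removes the zero mode in the new coordinates. It then tunes auxiliary parameters and invokes an ultimate boundedness theorem. In \cite{Manaffam16}, the same authors follow the same route and lower the radius by a factor $\sqrt2$. These are the two proofs of the full statement that we know of.

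Related estimates are available in other settings. In \cite{Pham07}, a tube around the synchronization subspace is obtained from contraction, and in \cite{Scardovi10}, disagreement is bounded through an input-output argument. The work closest in technique to ours is \cite{DeLellis15}, where Rayleigh's inequality is applied to each coordinate of the error. Its argument for linear coupling uses diagonal matrices and evaluates the vector field at the average state. In \cite{Manaffam15}, the matrices are full, and the average may lie outside the domain of the vector field. In \cite{Chen21}, a brief argument is given for identity inner coupling, but its bound involves the spread of the vector fields along the unknown trajectory.

In this paper, first, we prove the theorem of \cite{Manaffam15} under its original assumptions. The simplification comes from a hypothesis that is stated there but not used in the proof: the matrix bounding the node dynamics is positive semidefinite. This forces the symmetric part of the inner coupling to be positive definite, so that only one Laplacian eigenvalue matters. We absorb that much coupling into the node dynamics. The modified dynamics and the remaining coupling are then separately dissipative, and the theorem follows by integrating a scalar linear inequality. Next, we give a self-contained proof of convergence for the adaptive controller of \cite{Manaffam15}, with constant mismatches from a full-dimensional set. Last, we show by example that the limiting radius is optimal.

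The individual tools are classical. The Lyapunov functions and the symmetrization over pairs of nodes are those of \cite{Manaffam15}; the latter is the identity behind Chebyshev's sum inequality. Absorbing coupling into the node dynamics goes back to \cite{Wu95}, and the cancellation of the motion of the average is used in \cite{Lu06,Chen21}. Our contribution is to combine them into a short proof of the full theorem.

\subsection{Notations and Symbols}
Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $\bM^{(s)}=(\bM+\bM^T)/2$. Definiteness, and the symbols $\prec$ and $\preceq$, refer to quadratic forms, so the matrices involved need not be symmetric. Node indices run over $1,\dots,N$, where $N\ge2$.

\section{System Model}
Following \cite{Manaffam15}, consider the network
\begin{align}\label{eq:net}
\dot\bx_i=\bff(\bx_i)+\bG(\bx_i)\delta\bgamma_i-\sum_j l_{ij}\bH\bx_j+\bu_i .
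\end{align}
Here $\bx_i\in\Omega\subseteq\bbR^n$ is the state, $\bff:\Omega\to\bbR^n$ is the nominal dynamics, and $\bu_i$ is the input. The mismatch $\delta\bgamma_i\in\cP\subseteq\bbR^m$ may vary in time and acts through $\bG(\bx_i)\in\bbR^{n\times m}$. The inner coupling is $\bH\in\bbR^{n\times n}$, and $\bL=[l_{ij}]$ is the Laplacian.

A \emph{solution} is a locally absolutely continuous trajectory on $[t_0,\infty)$ that satisfies \eqref{eq:net} almost everywhere and has all its states in $\Omega$. As in \cite{Manaffam15}, remaining in $\Omega$ is part of the model. The set $\Omega$ need not be convex.

The error from the average $\bar\bx=\frac1N\sum_j\bx_j$ is
\begin{align}\label{eq:error}
\be_i=\bx_i-\bar\bx=\frac1N\sum_j(\bx_i-\bx_j).
\end{align}
Thus $\sum_i\be_i=\bzero$, and we write $\|\be\|^2=\sum_i\|\be_i\|^2$. The following three assumptions are those of \cite{Manaffam15}.

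\begin{ass}\label{ass:graph}
The network is undirected and connected: $\bL$ is symmetric and positive semidefinite, and its kernel consists of the constant vectors.
\end{ass}
Let $\mu_i$ be the eigenvalues of $\bL$, and let $\mu$ be the smallest positive one, the algebraic connectivity \cite{Fiedler73}. Rayleigh's inequality states that, for $\by\in\bbR^N$,
\begin{align}\label{eq:rayleigh}
\by^T\bL\by\ge\mu\|\by\|^2\quad\text{whenever }\sum_i y_i=0 .
\end{align}

\begin{ass}\label{ass:f}
For some matrix $\bF\succeq\bzero$ and all $\bx,\bx'\in\Omega$,
\[
(\bx-\bx')^T[\bff(\bx)-\bff(\bx')]\le(\bx-\bx')^T\bF(\bx-\bx').
\]
\end{ass}

\begin{ass}\label{ass:G}
For some symmetric $\bGamma\succeq\bzero$, some vector $\Delta\bgamma$, and all $(\bx,\delta\bgamma)\in\Omega\times\cP$,
\[
\|\bG(\bx)\delta\bgamma\|^2\le\Delta\bgamma^T\bGamma\Delta\bgamma .
\]
\end{ass}

\section{Analytical Results}
We treat the uncontrolled network first and the compensated network second.

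\subsection{Boundedness of the Synchronization Error}
\begin{theo}\label{thm:main}
Let Assumptions \ref{ass:graph}--\ref{ass:G} hold, let all $\bu_i=\bzero$, and suppose that some $\lambda>0$ satisfies
\begin{align}\label{eq:cond}
\bF-\mu_i\bH^{(s)}+\lambda\bI_n\prec\bzero\quad\text{for all }\mu_i\ne0 .
\end{align}
Let $\lstar$ be the supremum of such $\lambda$, and put
\[
r=\sqrt{N\Delta\bgamma^T\bGamma\Delta\bgamma}\,\big/\lstar .
\]
Then every solution satisfies, for all $t\ge t_0$,
\begin{align}\label{eq:main}
\|\be(t)\|^2\le r^2+\big(\|\be(t_0)\|^2-r^2\big)\exp\big(-\lstar(t-t_0)\big).
\end{align}
In particular, let $\varepsilon>r$ and $R\ge\varepsilon$. If $\|\be(t_0)\|\le R$, then
\begin{align}\label{eq:time}
\|\be(t)\|\le\varepsilon\quad\text{for all }
t\ge t_0+\frac1{\lstar}\ln\frac{R^2}{\varepsilon^2-r^2}.
\end{align}
{\bf Proof}: see Appendix \ref{app:main}.
\end{theo}

\begin{remark}
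For $r>0$, the choice $\varepsilon=\sqrt2\,r$ gives exactly the uniform ultimate bound of \cite[Theorem 1]{Manaffam15},
\[
\|\be\|\le\sqrt{2N\Delta\bgamma^T\bGamma\Delta\bgamma/{\lstar}^2},
\]
which is reached within time $(2/\lstar)\ln(R/r)$. For $r=0$, the error tends to zero exponentially. The smaller radius $r$ already appears in \cite{Manaffam16}, where it is said to be reached in finite time. Section \ref{sec:example} shows that this can be guaranteed only for radii strictly greater than $r$, including when $r=0$.
\end{remark}

\begin{remark}
Since $\bF\succeq\bzero$, condition \eqref{eq:cond} forces $\bH^{(s)}\succ\bzero$. The constraint for $\mu$ therefore implies all the others, and $\lstar$ is the smallest eigenvalue of $\mu\bH^{(s)}-\bF^{(s)}$. This observation is what replaces the joint diagonalization in \cite{Manaffam15,Manaffam16}.
\end{remark}

\subsection{Estimation of Constant Uncertainty}
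Let $\bs:[t_0,\infty)\to\Omega$ solve $\dot\bs=\bff(\bs)$. The decentralized controller of \cite{Manaffam15} is
\begin{align}
\bu_i&=-c_i\bH(\bx_i-\bs)-\bG(\bx_i)\hat\bgamma_i,\label{eq:input}\\
\dot{\hat\bgamma}_i&=k_i\bG(\bx_i)^T(\bx_i-\bs),\label{eq:update}
\end{align}
with $c_i\ge0$ and $k_i>0$. The set $\cP$ is described there as having dimension $m$, which we take to mean that it spans $\bbR^m$. This is needed only in the next theorem.

\begin{theo}\label{thm:adaptive}
Let Assumptions \ref{ass:graph}--\ref{ass:G} hold, let $\cP$ span $\bbR^m$, and let the $\delta\bgamma_i$ be constant. Suppose that $\bC=\mathrm{diag}(c_1,\dots,c_N)$ satisfies
\begin{align}\label{eq:pin}
\bI_N\otimes\bF-(\bL+\bC)\otimes\bH^{(s)}\prec\bzero .
\end{align}
Then, along every solution of \eqref{eq:net}, \eqref{eq:input} and \eqref{eq:update}, the estimates $\hat\bgamma_i$ are bounded and $\bx_i-\bs\to\bzero$ for all $i$.

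\noindent{\bf Proof}: see Appendix \ref{app:adaptive}.
\end{theo}

\begin{remark}
The convergence is called uniform in \cite{Manaffam15}. It is uniform in $t_0$, because the closed loop together with the reference is autonomous. It need not be uniform over bounded sets of initial data. Take $n=m=1$, $\Omega=\cP=[-1,1]$, $f=F=s=\delta\gamma_i=0$, $G(x)=x$ and $H=c_i=k_i=1$. For every $T\geq t_0$, the functions $x_i=1/\cosh(t-T)$ and $\hat\gamma_i=\tanh(t-T)-1$ form a solution that is bounded independently of $T$ and has $x_i(T)=1$.
\end{remark}

\section{Numerical Example}\label{sec:example}
Take the complete graph with unit weights, so that $\mu=N$ and $\sum_jl_{ij}\bx_j=N\be_i$. Let $\Omega=\bbR^2$, $\bG=\bH=\bI_2$, $\bff(\bx)=a\bx$ and $\bF=a\bI_2$, where $0\le a<N$. Let $\cP$ be the disc $\|\delta\bgamma\|\le d$, with $\Delta\bgamma^T\bGamma\Delta\bgamma=d^2$. Then $\lstar=N-a$ and $r=\sqrt N\,d/\lstar$. Choose
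\[
\delta\bgamma_i=d\,[\cos(2\pi i/N)\ \ \sin(2\pi i/N)]^T .
\]
These vectors sum to zero, so without input
\[
\dot\be_i=-\lstar\be_i+\delta\bgamma_i .
\]
Starting from $\bx_i(0)=2\,\delta\bgamma_i/\lstar$, we obtain
\[
\|\be(t)\|=r\big(1+\exp(-\lstar t)\big).
\]
For $d>0$, the error decreases to $r$ and never reaches it. Hence, for every $N\ge2$, neither the constant $r$ nor the restriction $\varepsilon>r$ in Theorem \ref{thm:main} can be improved. For $d=0$, a nonzero initial error likewise decays without ever vanishing.

With $N=100$, $a=50$ and $d=5$, we have $r=1$ and $\|\be(0)\|=2$. The error reaches $\sqrt2$ at $t=\ln(1+\sqrt2)/50\approx0.018$, while \eqref{eq:time} guarantees this by $t=(\ln4)/50\approx0.028$.

\section{Conclusion}
Under the assumptions of \cite{Manaffam15}, bounded stability of a mismatched network follows from one energy identity, a sum over pairs of nodes, and Rayleigh's inequality. The argument gives an explicit entry time and the optimal limiting radius. For constant mismatches from a full-dimensional set, convergence of the adaptive controller under the pinning condition has also been proved directly.

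\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
Letting $\lambda\uparrow\lstar$ in \eqref{eq:cond} gives $\bF+\lstar\bI_n\preceq\mu\bH^{(s)}$. Put
\[
\bg(\bx)=\bff(\bx)+\lstar\bx-\mu\bH\bx .
\]
By Assumption \ref{ass:f}, we have $\bH^{(s)}\succ\bzero$ and
\begin{align}\label{eq:diss}
(\bx-\bx')^T[\bg(\bx)-\bg(\bx')]\le0\quad\text{for }\bx,\bx'\in\Omega .
\end{align}

Since the $\be_i$ sum to zero, $\frac12\frac{d}{dt}\|\be\|^2=\sum_i\be_i^T\dot\bx_i$ almost everywhere. Substitute \eqref{eq:net}. In the linear terms, $\bar\bx$ drops out because $\sum_i\be_i=\bzero$ and $\sum_jl_{ij}=0$, leaving
\begin{align}\label{eq:energy}
\frac12\frac{d}{dt}\|\be\|^2+\lstar\|\be\|^2
={}&\sum_i\be_i^T\bg(\bx_i)\nonumber\\
&+\Big[\mu\sum_i\be_i^T\bH\be_i-\sum_{i,j}l_{ij}\be_i^T\bH\be_j\Big]\nonumber\\
&+\sum_i\be_i^T\bG(\bx_i)\delta\bgamma_i .
\end{align}

By \eqref{eq:error} and \eqref{eq:diss}, the first term equals
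\[
\frac1N\sum_{i<j}(\bx_i-\bx_j)^T[\bg(\bx_i)-\bg(\bx_j)]\le0 .
\]

In the second term, $\bH$ can be replaced by $\bH^{(s)}$, as $\bL$ is symmetric. Being positive definite, $\bH^{(s)}=\sum_k\bb_k\bb_k^T$ for some vectors $\bb_k$. The entries of $\by_k=(\bb_k^T\be_i)_{i=1}^N$ sum to zero, so by \eqref{eq:rayleigh} this term equals
\[
\sum_k\big(\mu\|\by_k\|^2-\by_k^T\bL\by_k\big)\le0 .
\]

By the Cauchy--Schwarz inequality and Assumption \ref{ass:G}, the third term is at most $\lstar r\|\be\|\le\frac{\lstar}2(r^2+\|\be\|^2)$.

Therefore \eqref{eq:energy} gives
\[
\frac{d}{dt}\big(\|\be\|^2-r^2\big)\le-\lstar\big(\|\be\|^2-r^2\big),
\]
so $\exp(\lstar t)(\|\be\|^2-r^2)$ is nonincreasing. This is \eqref{eq:main}. Bounding $\|\be(t_0)\|^2-r^2$ by $R^2$ in it gives \eqref{eq:time}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}
\begin{IEEEproof}
Let $\bz$ stack the vectors $\bz_i=\bx_i-\bs$, and put $\tilde\bgamma_i=\delta\bgamma_i-\hat\bgamma_i$. Then
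\[
\dot\bz_i=\bff(\bx_i)-\bff(\bs)-\sum_jl_{ij}\bH\bz_j-c_i\bH\bz_i+\bG(\bx_i)\tilde\bgamma_i .
\]
By Assumption \ref{ass:f}, the symmetry of $\bL+\bC$, and \eqref{eq:pin}, there is a constant $\kappa>0$ such that
\[
\bz^T\dot\bz\le-\kappa\|\bz\|^2+p,\qquad p=\sum_i\bz_i^T\bG(\bx_i)\tilde\bgamma_i .
\]
Let $V=\frac12\|\bz\|^2+\sum_i\|\tilde\bgamma_i\|^2/(2k_i)$. By \eqref{eq:update}, the last sum has derivative $-p$. Hence $\dot V\le-\kappa\|\bz\|^2$, and the $\tilde\bgamma_i$ and $\hat\bgamma_i$ are bounded.

Applying Assumption \ref{ass:G} to a basis contained in $\cP$ shows that $\bG$ is bounded on $\Omega$. Thus $\bz^T\dot\bz\le p\le b\|\bz\|$ for some constant $b>0$. Borrowing Tao's device of differentiating a cube \cite{Tao97}, we get
\[
\frac{d}{dt}\Big(bV+\frac\kappa3\|\bz\|^3\Big)\le-b\kappa\|\bz\|^2+\kappa\|\bz\|\,\bz^T\dot\bz\le0 .
\]
Both $V$ and $bV+\frac\kappa3\|\bz\|^3$ are nonnegative and nonincreasing, so both converge, and hence so does $\|\bz\|$. A positive limit would force $V\to-\infty$. Therefore $\bz\to\bzero$.
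\end{IEEEproof}

\end{document}
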